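\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the spectral characterization\\ of dual frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer, Kutyniok and Lemvig characterized the singular values of the duals of a finite frame by interlacing inequalities. We give a short, self-contained proof of their theorem for real and complex frames of any redundancy. The existence part is a single induction, whose step pads a matrix with zeros and adds a constant to the squared singular values of a square block. Its only tool is the singular value decomposition. It needs no characteristic polynomials, no reduction to rank one, and no separate treatment of repeated singular values.
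\end{abstract}

\section{Introduction}

A redundant frame encodes a signal by more coefficients than the dimension requires, so there are many linear ways to recover the signal. Each is given by a \emph{dual frame}, whose singular values determine how errors in the coefficients affect the reconstruction. It is therefore natural to ask which singular values occur among the duals of a fixed frame. The answer is the main spectral result of Krahmer, Kutyniok and Lemvig \cite[Theorem~4.6]{KKL}: for a frame of $m$ vectors in dimension $n$, they are exactly the sequences that interlace, with shift $r=m-n$, the singular values of the canonical dual. This theorem is our subject. The sparsity results of \cite{KKL} are independent of it.

That the inequalities are necessary is a classical dimension count. The difficulty is to show that every interlacing sequence is attained. In \cite{KKL} this is deduced from Thompson's existence theorem for singular values of submatrices \cite{Th}. Massey, Ruiz and Stojanoff \cite[Proposition~3.5 and Section~5]{MRS} obtain an equivalent description from the imbedding theorem of Fan and Pall \cite{FP}. In both cases the quoted theorem contains the construction.

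The simplest complete argument known to us combines the parametrization of all duals with the converse of Weyl's inequalities as proved by Wang and Zheng \cite[Lemmas~2.3, 2.7 and~2.8]{WZ}. There one inserts intermediate spectra to reduce to $r$ perturbations of rank one. Each of these is found by the classical method, see also \cite[Section~4.3]{HJ}: cancel the common roots of the two characteristic polynomials, expand one in the Lagrange basis of the other, determine the signs of the coefficients, and match the expansion with a determinant. The $r$ solutions are then joined by unitary conjugations. The same rank-one step underlies the eigenstep construction of frames \cite{CFMPS}.

We replace all of these steps by one induction, which treats every $r$ directly. We lower both spectra until a term vanishes, solve the smaller problem, and raise both spectra again by modifying a single square block. Interlacing is what guarantees that a block of the right size exists. The ingredients are familiar. Passing between $ZZ^*$ and $Z^*Z$ is standard and is used for this problem in \cite{MRS}. Combining that passage with scalar shifts is the principle of the qd algorithm, see \cite{FePa}. For integer sequences, our lowering step is the deletion of the first columns of a Young diagram. Our contribution is the induction that puts these together, which we have not found in the literature.

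Section~\ref{sec:setup} fixes notation and proves the standard facts we use. Section~\ref{sec:spectra} contains the induction, the theorem and an example.

\section{Setup and basic observations}\label{sec:setup}

\subsection{Frames and their duals}

Let $\K$ be $\R$ or $\C$; for $\K=\R$, unitary means orthogonal. We identify a \emph{frame} of $m$ vectors for $\K^n$ with the matrix $\Phi\in\K^{n\times m}$ of rank $n$ that has these vectors as columns. A \emph{dual frame} of $\Phi$ is a matrix $\Psi\in\K^{n\times m}$ with $\Psi\Phi^*=I_n$.

Put $r=m-n$ and take a singular value decomposition (SVD) $\Phi=U[\,\Sigma\;\;0\,]V^*$, where $U,V$ are unitary, $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n>0$. Any $\Psi\in\K^{n\times m}$ can be written as $U[\,X\;\;W\,]V^*$ with $X$ square, and then $\Psi\Phi^*=UX\Sigma U^*$. Hence, as in \cite[Section~2.3]{KKL}, the duals of $\Phi$ are exactly the matrices
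\begin{equation}\label{eq:duals}
\Psi=U\,[\,\Sigma^{-1}\;\;W\,]\,V^*,\qquad W\in\K^{n\times r}.
\end{equation}
The \emph{canonical dual} is the one with $W=0$.

\subsection{Spectra}

We write $\lambda_i(H)$ for the $i$th largest eigenvalue of a Hermitian matrix $H$. For any matrix $Z$, let $\mu(Z)$ be the non-increasing sequence of its squared singular values, continued by infinitely many zeros. Its non-zero terms are the non-zero eigenvalues of $ZZ^*$, and also those of $Z^*Z$. Inserting zero rows or columns into $Z$ does not change $\mu(Z)$. We allow matrices with no rows or no columns; for these, $\mu(Z)=0$.

Necessity will follow from the usual argument for the inequalities of Cauchy and Weyl \cite[Section~4.3]{HJ}.

\begin{lemma}\label{lem:count}
Let $G,H\in\K^{n\times n}$ be Hermitian, and suppose that $x^*Gx\le x^*Hx$ on a subspace $L$ of codimension at most $d$. Then $\lambda_{i+d}(G)\le\lambda_i(H)$ for $1\le i\le n-d$.
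\end{lemma}

\begin{proof}
Choose orthonormal eigenbases of $G$ and $H$, ordered like the eigenvalues. The span of the first $i+d$ eigenvectors of $G$, the span of the last $n-i+1$ eigenvectors of $H$, and $L$ have codimensions adding up to at most $n-1$. So they share a unit vector $x$, and $\lambda_{i+d}(G)\le x^*Gx\le x^*Hx\le\lambda_i(H)$.
\end{proof}

\section{Spectral properties of duals}\label{sec:spectra}

In view of \eqref{eq:duals}, we have to prescribe the singular values of a matrix together with those of its first columns. For the induction we let the two ranks differ.

\begin{proposition}\label{prop:construct}
Let $r\ge0$ be an integer. Let $a=(a_i)_{i\ge1}$ and $b=(b_i)_{i\ge1}$ be non-increasing, non-negative sequences with exactly $k$ and $\ell$ non-zero terms, respectively, where $k,\ell<\infty$. Suppose that
\begin{equation}\label{eq:interlace}
b_i\ge a_i\ge b_{i+r}\qquad\text{for all } i\ge1.
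\end{equation}
Then there are $X\in\R^{\ell\times k}$ and $W\in\R^{\ell\times r}$ with $\mu(X)=a$ and $\mu([\,X\;\;W\,])=b$.
\end{proposition}

\begin{proof}
By \eqref{eq:interlace} we have $a_{\ell+1}\le b_{\ell+1}=0$ and $b_{k+r+1}\le a_{k+1}=0$, so
\begin{equation}\label{eq:sizes}
k\le\ell\le k+r.
\end{equation}
We use induction on $k+\ell$. If $k+\ell=0$, take empty matrices. Otherwise, let $t$ be the smallest positive number occurring in $a$ or $b$, and set
\[
a_i'=\max\{a_i-t,0\},\qquad b_i'=\max\{b_i-t,0\}.
\]
Since $s\mapsto\max\{s-t,0\}$ is non-decreasing, $a'$ and $b'$ are non-increasing and satisfy \eqref{eq:interlace}. Together they have fewer than $k+\ell$ non-zero terms. The induction hypothesis, followed by padding with zero rows and columns, gives $X_0\in\R^{\ell\times k}$ and $W_0\in\R^{\ell\times r}$ such that $\mu(X_0)=a'$ and $\mu(Z_0)=b'$, where $Z_0=[\,X_0\;\;W_0\,]$.

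By \eqref{eq:sizes}, we can also split $Z_0=[\,Y_0\;\;R\,]$, where $Y_0$ is \emph{square} and has $X_0$ as its first $k$ columns. Take a real SVD $Y_0=PDQ^*$ and put $Y=P(D^2+tI_\ell)^{1/2}Q^*$. As $P$ and $Q$ are orthogonal $\ell\times\ell$ matrices,
\begin{equation}\label{eq:shift}
YY^*=Y_0Y_0^*+tI_\ell\qquad\text{and}\qquad Y^*Y=Y_0^*Y_0+tI_\ell.
\end{equation}
Let $Z=[\,Y\;\;R\,]$, and write $Z=[\,X\;\;W\,]$ with $X\in\R^{\ell\times k}$. Adding $RR^*$ to the first identity in \eqref{eq:shift}, and taking the upper left $k\times k$ corner of the second, we get
\[
ZZ^*=Z_0Z_0^*+tI_\ell\qquad\text{and}\qquad X^*X=X_0^*X_0+tI_k.
\]
The eigenvalues of these matrices are $b_i'+t=b_i$ for $i\le\ell$ and $a_i'+t=a_i$ for $i\le k$, respectively. Hence $\mu(Z)=b$ and $\mu(X)=a$.
\end{proof}

The characterization follows from the case $k=\ell=n$.

\begin{theorem}[Krahmer, Kutyniok and Lemvig \cite{KKL}]\label{thm:main}
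Let $\Phi\in\K^{n\times m}$ be a frame with singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $r=m-n$. Real numbers $\tau_1\ge\dots\ge\tau_n\ge0$ are the singular values of a dual frame of $\Phi$ if and only if
\begin{equation}\label{eq:main}
\tau_i\ge\frac1{\sigma_{n-i+1}}\quad(1\le i\le n)
\qquad\text{and}\qquad
\tau_i\le\frac1{\sigma_{n-i+r+1}}\quad(r<i\le n).
\end{equation}
\end{theorem}

\begin{proof}
Put $a_i=\sigma_{n-i+1}^{-2}$ and $b_i=\tau_i^2$ for $i\le n$, and $a_i=b_i=0$ for $i>n$. Then $a=\mu(\Sigma^{-1})$, and \eqref{eq:main} is equivalent to \eqref{eq:interlace}.

Suppose that the dual \eqref{eq:duals} has singular values $\tau_i$. The matrices $A=\Sigma^{-2}$ and $B=A+WW^*$ have eigenvalues $a_1,\dots,a_n$ and $b_1,\dots,b_n$. We have $x^*Ax\le x^*Bx$ for all $x$, with equality on $\ker W^*$, which has codimension at most $r$. Lemma~\ref{lem:count}, applied with $(G,H,d)=(A,B,0)$ and $(B,A,r)$, gives $a_i\le b_i$ for $i\le n$ and $b_{i+r}\le a_i$ for $i\le n-r$. The remaining inequalities in \eqref{eq:interlace} are trivial.

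Conversely, suppose that \eqref{eq:interlace} holds. Then $a$ and $b$ each have $n$ non-zero terms. Proposition~\ref{prop:construct} gives $X\in\R^{n\times n}$ and $W\in\R^{n\times r}$ with $\mu(X)=\mu(\Sigma^{-1})$ and $\mu([\,X\;\;W\,])=b$. By the SVD, there are orthogonal matrices $P,Q$ with $P^*XQ=\Sigma^{-1}$. Then
\[
\Psi=U\,[\,\Sigma^{-1}\;\;P^*W\,]\,V^*
=UP^*\,[\,X\;\;W\,]\begin{bmatrix}Q&0\\0&I_r\end{bmatrix}V^*.
\]
The first expression shows that $\Psi$ is a dual of $\Phi$, and the second that $\mu(\Psi)=b$.
\end{proof}

\begin{remark}
The proof is constructive. The induction takes one step for each distinct number among the $\tau_i$ and $1/\sigma_i$, so at most $2n$ steps, whatever the redundancy. Each step is one SVD of order at most $n$. It produces one dual with the given spectrum and, unlike the eigenstep method of \cite{CFMPS}, does not aim to parametrize all solutions.
\end{remark}

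\begin{remark}
The theorem of Fan and Pall \cite{FP} is the case $\ell=k+r$ of Proposition~\ref{prop:construct}. Indeed, let $(\alpha_i)_{i=1}^k$ and $(\beta_i)_{i=1}^{k+r}$ be non-increasing with $\beta_i\ge\alpha_i\ge\beta_{i+r}$ for $i\le k$. Add a constant $c$ that makes all terms positive, continue both sequences by zeros, and let $Z=[\,X\;\;W\,]$ be given by the proposition. Then $Z^*Z-cI_{k+r}$ has eigenvalues $\beta_i$, and its corner $X^*X-cI_k$ has eigenvalues $\alpha_i$.
\end{remark}

We close by running the construction for three vectors in the plane.

\begin{example}
Let $\Phi\in\R^{2\times3}$ have singular values $1$ and $1/\sqrt3$. We look for a dual with singular values $2$ and $\sqrt2$. Here $r=1$ and, omitting trailing zeros, $(a\,;b)=(3,1\,;4,2)$. Lowering by $t=1$ four times gives
\[
(3,1\,;4,2)\ \to\ (2\,;3,1)\ \to\ (1\,;2)\ \to\ (0\,;1)\ \to\ (0\,;0).
\]
Going back up from the empty matrix, we obtain in turn the following matrices $Z$, in which a bar separates $X$ from $W$ once $X$ is non-empty:
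\[
\begin{bmatrix}1\end{bmatrix},\qquad
\left[\begin{array}{c|c}1&1\end{array}\right],\qquad
\left[\begin{array}{c|c}\sqrt{3/2}&\sqrt{3/2}\\[2pt] \sqrt{1/2}&-\sqrt{1/2}\end{array}\right],\qquad
\left[\begin{array}{cc|c}3/2&-1/2&\sqrt{3/2}\\[2pt] \sqrt3/2&\sqrt3/2&-\sqrt{1/2}\end{array}\right].
\]
The last of these satisfies $X^*X=\diag(3,1)$ and $ZZ^*=\diag(4,2)$. Bringing $X$ to the form $\Sigma^{-1}=\diag(1,\sqrt3)$ yields the required dual
\[
\Psi=U\begin{bmatrix}1&0&-\sqrt{3/2}\\[2pt] 0&\sqrt3&\sqrt{1/2}\end{bmatrix}V^*.
\]
\end{example}

\end{document}
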